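# The Sparsity Threshold for Inference in High-dimensional Location–Scale Quantile Regression: Mellin Extrapolation and Debiasing

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased quantile regression needs an estimate of a density-weighted Hessian, and under heteroscedasticity its guarantees have required much sparser models than those of the debiased Lasso. We determine what is needed in the model $y=x^\top\beta^*+\sigma(x)\xi$. The design is sub-Gaussian and well conditioned, the scale $\sigma$ is any function bounded away from zero and infinity, and the independent error $\xi$ has an unknown Lipschitz density that is positive at its $\tau$-quantile, zero. For sparsity $s\ge2$, dimension $p\ge\max(n,s^2)$ and $s\log p\le n^{3/4}$, the minimax error for one coefficient is of order

$$\frac1{\sqrt n}+\frac{s\log p}{n}\exp\Big\{\Theta\Big(\frac{\log n}{(\log\log n)^2}\Big)\Big\}.$$

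Root-$n$ inference is therefore possible up to $s\log p=n^{1/2-o(1)}$, but the threshold is below that of least squares by more than any power of $\log n$. The rate is attained by convex programs that extrapolate the Hessian from fractional moments of the residuals. They need no sparsity of the inverse Hessian and no moments of $\xi$. We prove a Bahadur representation and a Berry–Esseen bound. We also show that if the common error shape is assumed only at quantile levels in $[\delta,1-\delta]$, root-$n$ inference fails beyond sparsity $n^{2/5}$, up to logarithms.

**Keywords:** High-dimensional quantile regression, heteroscedasticity, debiased method, Mellin transform, minimax rate

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) is used mainly when errors are heavy-tailed or their spread changes with the covariates. A basic model with both features is

$$y=x^\top\beta^*+\varepsilon,\qquad \varepsilon=\sigma\xi,\qquad \xi\text{ independent of }(x,\sigma),\qquad \mathbb P(\xi\le0)=\tau. \tag{1}$$

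Usually $\sigma=\sigma(x)$, although we also allow it to depend on unobserved variables. We assume that $\beta^*\in\mathbb R^p$ is $s$-sparse and put no structure on $\sigma$. In particular, $\sigma$ cannot be estimated consistently, and only the $\tau$-th conditional quantile need be linear.

For mean regression, debiasing gives intervals of length $n^{-1/2}$ when $s\log p=o(\sqrt n)$ (Zhang and Zhang, 2014; van de Geer et al., 2014). A sparse precision matrix is not needed (Javanmard and Montanari, 2014). With unknown design, the optimal length is $n^{-1/2}+s\log p/n$ (Cai and Guo, 2017).

The guarantees for quantile regression are weaker. Zhao et al. (2014) and Bradic and Kolar (2017) treat errors independent of the covariates. Belloni et al. (2019) allow heteroscedasticity, with $s^3\log^3(pn)=o(n)$, a sparse auxiliary regression, and approximately sparse linear quantiles at neighboring levels. Giessing and Wang (2023) and Sun and Xia (2025) also use linearity over a range of levels. The remainder in the latter paper is $s^{7/6}(\log p)^{5/3}n^{-5/6}$, which is negligible up to about $s=n^{2/7}$.

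Our starting point is Yan et al. (2023), who debias the convolution-smoothed estimator of Fernandes et al. (2021) and Tan et al. (2022). They need linearity at one level only, and a Lipschitz conditional density. In exchange, they invert a kernel estimate of the Hessian, assume that the inverse is sparse, and require at least $s^8\lesssim n$, up to logarithms.

This leaves open whether heteroscedasticity of unknown form makes inference in (1) harder than for least squares, or whether the loss comes from the way the Hessian is estimated. Write

$$r=\sqrt{\frac{s\log p}{n}},\qquad \mathcal E_n=\exp\Big\{\frac{\log n}{(\log\log n)^2}\Big\}.$$

The factor $\mathcal E_n$ grows faster than any power of $\log n$ and more slowly than any power of $n$. Under the assumptions of Section 3.1, and with $2\le s\le\sqrt p$ for the lower bounds, our contributions are the following.

1. We construct a debiased estimator with Bahadur remainder $(r^2+n^{-2/3})\mathcal E_n^C$. It gives valid root-$n$ intervals and tests whenever $s\log p\le\sqrt n\,\mathcal E_n^{-C}$, with no sparsity condition on any matrix.

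2. We prove that an error of order $r^2\mathcal E_n^c$ is unavoidable, even when the design distribution is known. This determines the minimax rate and the sparsity threshold up to the constant power of $\mathcal E_n$.

3. We prove that the gain depends on the tails of the error law. If (1) describes only the quantile levels in $[\delta,1-\delta]$, no procedure has root-$n$ accuracy once $s\log p\gg n^{2/5}\log^2n$.

The heteroscedastic results cited above do not assume a common error shape, so their assumptions and ours are not nested. The linear location–scale model is covered by both. There we raise the sparsity exponent from at most $1/3$ to $1/2$.

Several tools have earlier sources. Mellin transforms are standard for multiplicative noise of known law (Belomestny and Goldenshluger, 2020). Here both factors have unknown laws, and we cancel one by the cross-relation used in blind channel identification (Xu et al., 1995). Polynomial extrapolation of entire functions is studied by Batenkov et al. (2019). Our iteration resembles the golfing scheme of Gross (2011) and the truncation scheme of Lyubarskii and Vershynin (2010). The lower bounds use sparse mixtures as in Ingster et al. (2010) and Cai and Guo (2017), and randomly generated nuisance functions as in Robins and Ritov (1997).

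Section 2 constructs the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendix.

**Notation.** For $v\in\mathbb C^p$, $\|v\|_{(s)}$ is the Euclidean norm of its $s$ entries of largest modulus. Thus $\|v\|_{(s)}\le\min(\|v\|_2,\sqrt s\|v\|_\infty)$. Coordinatewise soft thresholding at level $\gamma$ is written $\mathrm{soft}(v,\gamma)$. We put $\psi(t)=\tau-\mathbb I\{t\le0\}$ and $\rho_\tau(t)=t\psi(t)$. The standard normal distribution function is $\Phi$, with quantiles $z_q$.

## 2. Background and problem setup

We first describe what debiasing requires of a Hessian estimate, and then construct one that meets the requirement.

### 2.1 Sparse quantile regression: the accuracy that debiasing needs

We observe $n$ independent copies of $(x,y)$ from (1) and wish to estimate $\alpha^\top\beta^*$, where $\|\alpha\|_2=1$. If $f$ is the density of $\xi$, the Hessian of the quantile risk at $\beta^*$ is

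$$J=\kappa H,\qquad \kappa=f(0)\,\mathbb E\sigma^{-1},\qquad H=\frac{\mathbb E[\sigma^{-1}xx^\top]}{\mathbb E\sigma^{-1}}.$$

Let $\hat\beta$ be a sparse pilot estimator whose error $\Delta$ has norm about $r$. Adding the average of $w^\top x\,\psi(y-x^\top\hat\beta)/\kappa$ to $\alpha^\top\hat\beta$ leaves the bias

$$(\alpha-Hw)^\top\Delta+O(r^2).$$

We therefore want $\|\alpha-Hw\|_{(s)}$ to be about $r$. Under a Lipschitz density, a kernel estimate of $Hw$ with bandwidth $h$ has bias of order $h$ and noise of order $r/\sqrt h$ in this norm. Balancing the two gives only $r^{2/3}$.

### 2.2 Estimating the Hessian: a Mellin approach

For $0<\zeta<1$, independence gives

$$\frac{\mathbb E[|\varepsilon|^{\zeta-1}xx^\top]}{\mathbb E|\varepsilon|^{\zeta-1}}=\frac{\mathbb E[\sigma^{\zeta-1}xx^\top]}{\mathbb E\sigma^{\zeta-1}}.$$

At $\zeta=0$ the expectations on the left diverge, but the right side equals $H$. We estimate the left side on a vertical segment in the complex plane and extrapolate to zero. The law of $\sigma$ is not identified, so the numerator and denominator must be fitted together.

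Let $A\ge3$ be the constant in the assumptions below, and set

$$b=\log A,\quad T=\max\Big\{2,\frac{\log\log n}{10}\Big\},\quad m=\Big\lceil\frac{2\log n}{\log\log n}\Big\rceil,\quad \zeta(t)=\frac34+it,\quad \mathcal T=[-T,T]\cap n^{-1}\mathbb Z.$$

Given $w\in\mathbb R^p$ and a fresh batch of data, form the residuals $\hat\varepsilon=y-x^\top\hat\beta$. For $t\in\mathcal T$, let $\hat\phi(t)$ and $\hat\Psi(t)$ be the median-of-means estimates of the expectations of

$$|\hat\varepsilon|^{\zeta(t)-1}\qquad\text{and}\qquad|\hat\varepsilon|^{\zeta(t)-1}(w^\top x)\,x.$$

We use $\lceil48\log p\rceil$ equal blocks and treat each real and imaginary coordinate separately. Consider pairs

$$a(t)=\sum_{k=0}^ma_k\frac{\zeta(t)^k}{k!},\qquad g(t)=\sum_{k=0}^mg_k\frac{\zeta(t)^k}{k!},\qquad a_k\in\mathbb R,\quad g_k\in\mathbb R^p,$$

and solve the convex program

$$\min_{a,g}\ \max_{t\in\mathcal T}\big\|\hat\phi(t)g(t)-\hat\Psi(t)a(t)\big\|_{(s)}\quad\text{s.t.}\quad a_0=1,\quad|a_k|\le b^k,\quad\|g_k\|_2\le A^3b^k\|w\|_2. \tag{2}$$

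Our estimate $\mathsf H(w)$ of $Hw$ is the coefficient $\hat g_0$ of a solution.

### 2.3 Debiasing without a sparse inverse

Put $N=\lfloor n/\log^2n\rfloor$ and $K=\lceil A^6\log n\rceil$. Split the data into $K+2$ small batches of size $N$ and a main batch $I$ of size $n_1=n-(K+2)N$. Then $n_1/n\to1$.

**Algorithm 1** (Debiased estimator of $\alpha^\top\beta^*$).

*Input:* the data, $\tau$, $\alpha$, $A$, an upper bound $s$ on the sparsity, and tuning parameters $\lambda$ and $\gamma$.

1. On the first small batch, minimize $N^{-1}\sum_i\rho_\tau(y_i-x_i^\top\beta)+\lambda\|\beta\|_1$. Let $\hat\beta$ keep the $s$ entries of the solution that have largest modulus.

2. Set $w_0=0$. For $k=0,\dots,K-1$, use a new small batch to compute
$$w_{k+1}=w_k+A^{-3}\,\mathrm{soft}\big(\alpha-\mathsf H(w_k),\,(2k+1)\gamma\big).$$
Put $\hat w=w_K$.

3. On the last small batch, compute $\hat\kappa=(2Nh)^{-1}\sum_i\mathbb I\{|\hat\varepsilon_i|\le h\}$ with $h=n^{-1/3}$. If this is zero, set $\hat\kappa=1$.

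*Output:*

$$\tilde\theta=\alpha^\top\hat\beta+\frac1{\hat\kappa n_1}\sum_{i\in I}\hat w^\top x_i\,\psi(\hat\varepsilon_i),\qquad \hat V=\frac{\tau(1-\tau)}{\hat\kappa^2n_1}\sum_{i\in I}(\hat w^\top x_i)^2.$$

A kernel is used only for the scalar $\kappa$, where the nonparametric rate is sufficient.

## 3. Statistical analysis

We first study $\mathsf H$ and $\hat w$, then derive the limit theory of $\tilde\theta$, and finally give the lower bounds.

### 3.1 The Hessian estimate and the debiasing direction

**Assumption 1.** For every unit vector $u$, $\mathbb E(u^\top x)^2\ge1/A$ and $\mathbb E\exp\{(u^\top x)^2/A\}\le2$.

**Assumption 2.** Model (1) holds with $1/A\le\sigma\le A$. The density $f$ of $\xi$ is $A$-Lipschitz and $f(0)\ge1/A$.

**Assumption 3.** $\|\beta^*\|_0\le s$, where $p\ge n$ and $s\log p\le n^{3/4}$.

Assumption 2 is the density assumption of Yan et al. (2023), specialized to (1). Let $\mathcal P(s)$ be the class of laws satisfying Assumptions 1–3. Positive constants $c,C,C_0,\dots$ depend only on $A$ and $\tau$. Every statement is for $n\ge n_0(A,\tau)$ and is uniform over $\mathcal P(s)$.

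**Theorem 1.** *Suppose Assumptions 1–3 hold. Fix $\hat\beta$ and $w$ with $\|\hat\beta-\beta^*\|_2\le r\log^2n$ and $\|w\|_2\le2A^3$. For a constant $C_1$, with probability at least $1-p^{-3}$,*

$$\|\mathsf H(w)-Hw\|_{(s)}\le r\,\mathcal E_n^{C_1}.$$

Thus $Hw$ can be estimated at almost the parametric rate, although $f$ is only Lipschitz. From now on we take $\gamma=\mathcal E_n^{C_1}\sqrt{\log p/n}$ and $\lambda=C_0\sqrt{\log p/N}$, with $C_0$ large enough.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $\|\alpha\|_2=1$. With probability at least $1-C/n$, we have $\|\hat w\|_2\le2A^3$ and*

$$|u^\top(\alpha-H\hat w)|\le r\,\mathcal E_n^C\big(\|u\|_2+\|u\|_1/\sqrt s\big)\qquad\text{for all }u\in\mathbb R^p.$$

The vector $\hat w$ need not be close to $H^{-1}\alpha$. It solves the equation only as seen from sparse directions, which is why $H^{-1}$ may be dense.

### 3.2 Bahadur representation

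**Theorem 3.** *Suppose Assumptions 1–3 hold and $\|\alpha\|_2=1$. With probability at least $1-C/n$, we have $c\le\hat\kappa\le C$ and*

$$\Big|\tilde\theta-\alpha^\top\beta^*-\frac1{\hat\kappa n_1}\sum_{i\in I}\hat w^\top x_i\,\psi(\xi_i)\Big|\le\Big(\frac{s\log p}n+n^{-2/3}\Big)\mathcal E_n^C.$$

### 3.3 Confidence intervals

**Theorem 4.** *Suppose Assumptions 1–3 hold, $\|\alpha\|_2=1$ and $\|\alpha\|_1\le\sqrt s$. Then $c\le\hat V\le C$ with probability at least $1-C/n$. Moreover, for a constant $C_2$,*

$$\sup_{t\in\mathbb R}\Big|\mathbb P\Big(\sqrt{n_1}\,(\tilde\theta-\alpha^\top\beta^*)\le t\,\hat V^{1/2}\Big)-\Phi(t)\Big|\le\Big(\frac{s\log p}{\sqrt n}+n^{-1/6}\Big)\mathcal E_n^{C_2}.$$

Consequently, the interval $\tilde\theta\pm z_{1-\varrho/2}(\hat V/n_1)^{1/2}$ has length of order $n^{-1/2}$ and coverage $1-\varrho+o(1)$ whenever

$$s\log p\le\sqrt n\;\mathcal E_n^{-2C_2}. \tag{3}$$

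**Remark 1.** The true sparsity need not be known. Running Algorithm 1 with the largest $s$ that satisfies (3) gives one interval that is valid over the whole range.

### 3.4 Hypothesis testing and the minimax rate

Define the minimax error for the second coefficient by

$$\mathfrak R(s)=\inf\Big\{t:\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P(s)}P\big(|\hat\theta-\beta_2^*|>t\big)\le\tfrac14\Big\}.$$

In our lower bounds the first covariate is the intercept and the second is a binary treatment.

**Theorem 5.** *Let $p\ge n$ and $s\log p\le n^{3/4}$.*

*(a) Under (3), take $\alpha$ to be the $j$-th coordinate vector and reject $H_0:\beta_j^*=0$ when the interval excludes zero. Uniformly over $\mathcal P(s)$, this test has level $\varrho+o(1)$ and power at least $\Phi(c\sqrt n\,|\beta_j^*|-z_{1-\varrho/2})-o(1)$.*

*(b) Suppose $A\ge A_0(\tau)$ and $2\le s\le\sqrt p$. There is a law $P_0\in\mathcal P(s)$ with $|\beta_2^*|\ge r^2\mathcal E_n^c$ at which every test of $H_0:\beta_2^*=0$ with level $\varrho$ over $\mathcal P(s)$ has power at most $\varrho+o(1)$.*

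*(c) Under the conditions of (b),*

$$c\Big(\frac1{\sqrt n}+\frac{s\log p}n\,\mathcal E_n^{c}\Big)\le\mathfrak R(s)\le C\Big(\frac1{\sqrt n}+\frac{s\log p}n\,\mathcal E_n^{C}\Big).$$

*The lower bounds use a single known design distribution, and scales that are functions of $x$.*

In particular, no condition of the form $s\log p\le\sqrt n/(\log n)^k$ is sufficient for root-$n$ inference in (1), whatever the constant $k$.

### 3.5 The role of the tails

Kernel Hessians, difference quotients and rank scores rely on the conditional law near the target quantile. Program (2) uses all of it. The next result shows that this difference matters.

Fix $0<\delta<\min(\tau,1-\tau)$. Let $\mathcal P_\delta(s)$ consist of the laws that have an $A^3$-Lipschitz conditional density, and that agree with some member of $\mathcal P(s)$ in the design distribution and in all conditional quantiles at levels in $[\delta,1-\delta]$. This class contains $\mathcal P(s)$.

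**Theorem 6.** *Suppose $A\ge A_0(\tau,\delta)$, $p\ge n$, $2\le s\le\sqrt p$ and $s\log p\le n^{3/4}$. With constants that may also depend on $\delta$, there is a law $P_0\in\mathcal P_\delta(s)$ with*

$$|\beta_2^*|\ge c\Big(\frac{s\log p}{n\log^2n}\Big)^{5/6}$$

*at which every test of $H_0:\beta_2^*=0$ with level $\varrho$ over $\mathcal P_\delta(s)$ has power at most $\varrho+o(1)$.*

This effect size is much larger than $n^{-1/2}$ when $s\log p\gg n^{2/5}\log^2n$.

## 4. Discussion

In model (1), leaving the scale unrestricted costs a factor $\mathcal E_n^{\Theta(1)}$ relative to least squares. Leaving the tails unrestricted as well costs a power of $n$.

Our results concern rates. The constants are large, the tuning uses $A$, and we make no claim about performance at moderate sample sizes or about efficiency of the variance. The proof of Theorem 5(b) uses Cauchy-type errors, and we do not know how far the extra factor shrinks under light tails. The exact power of $\mathcal E_n$ also remains open.

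## Appendix A. Proof of Main Results

An $A$-Lipschitz density is at most $\sqrt A$. Hence the conditional density $f_x$ of $\varepsilon$ given $x$ is $A^3$-Lipschitz, is at most $A^{3/2}$, and satisfies $f_x(0)\ge A^{-2}$. Also $A^{-2}\le\kappa\le A^{3/2}$, and the eigenvalues of $H$ lie in $[A^{-3},A^3]$.

We write $\bar r=r\log^2n$. We use repeatedly that $n^{-1/2}\le r\le n^{-1/8}$ and that fixed powers of $\log n$ are eventually below $\mathcal E_n$.

### A.1 Two lemmas

The first lemma is a standard pilot bound, following Belloni and Chernozhukov (2011).

**Lemma 1.** *With probability at least $1-2p^{-2}$, $\|\hat\beta-\beta^*\|_2\le\bar r$.*

**Proof.** Let $\hat Q$ be the empirical check loss, $Q$ its mean, and $\Delta$ the error of the penalized minimizer. With probability at least $1-p^{-2}$,

$$\Big\|N^{-1}\sum_ix_i\psi(\varepsilon_i)\Big\|_\infty\le\lambda/2.$$

The subgradient inequality then gives $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$.

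Put $r_N=\sqrt{s\log p/N}$ and $R=C'r_N$. Let $Z$ be the supremum of $|(\hat Q-Q)(\beta^*+v)-(\hat Q-Q)(\beta^*)|$ over $\|v\|_1\le4\sqrt sR$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give $\mathbb Ee^{tZ}\le2p\exp(Ct^2sR^2/N)$ for $t>0$. So $Z\le CRr_N$ with probability at least $1-p^{-2}$.

Suppose $\|\Delta\|_2>R$. By convexity, the penalized objective at $\beta^*+v$, where $v=R\Delta/\|\Delta\|_2$, is no larger than at $\beta^*$. On the other hand,

$$Q(\beta^*+v)-Q(\beta^*)\ge\tfrac12v^\top Jv-CR^3\ge cR^2.$$

Hence $cR^2\le CRr_N+\lambda\sqrt sR$, which is false for large $C'$. Keeping the $s$ largest entries at most doubles the error, and $2R\le\bar r$. ∎

The second lemma deals with the fact that the Mellin transform of $\xi$ is unknown and may vanish. Put $\phi_\xi(t)=\mathbb E|\xi|^{\zeta(t)-1}$.

**Lemma 2.** *For $T\ge2$ and every complex polynomial $P$ of degree at most $d$,*

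$$|P(3i/4)|\le\exp\{3d/T+CTe^{2\pi T}\}\ \sup_{|t|\le T}|\phi_\xi(t)P(t)|.$$

**Proof.** The function $M(z)=\mathbb E|\xi|^{-z}$ is analytic for $0<\operatorname{Re}z<1$. On the strip $1/4\le\operatorname{Re}z\le3/4$ it is bounded by $\bar M=1+8\sqrt A$. Moreover, $M(1/2)\ge\mathbb P(|\xi|\le1)\ge c$.

The Poisson inequality for bounded analytic functions on a strip (Stein and Weiss, 1971, Chapter V, Lemma 4.2) reads

$$\log|M(1/2)|\le\int_{\mathbb R}\frac{\log|M(1/4+it)|+\log|M(3/4+it)|}{\cosh(2\pi t)}\,dt.$$

Apply it to $M/\bar M$, for which both logarithms are nonpositive. Since $|\phi_\xi(t)|=|M(1/4+it)|$, we get

$$\int_{-T}^T\log\frac{\bar M}{|\phi_\xi(t)|}\,dt\le Ce^{2\pi T}.$$

By Markov's inequality, the set $G=\{|t|\le T:|\phi_\xi(t)|\ge\exp(-CTe^{2\pi T})\}$ has measure at least $2T-1/T$.

Let $\mathsf T_d$ be the Chebyshev polynomial. Remez's inequality (Borwein and Erdélyi, 1995, Section 5.1) states that

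$$\sup_{[-T,T]}|P|\le\mathsf T_d\big(4T/|G|-1\big)\sup_G|P|.$$

It extends to complex $P$ by taking real parts of unimodular multiples. Here $4T/|G|-1\le1+2/T^2\le\cosh(2/T)$, so the factor is at most $e^{2d/T}$. Finally, Bernstein's growth bound gives, for $0\le v\le1$,

$$|P(iv)|\le\big(v/T+\sqrt{1+v^2/T^2}\big)^d\sup_{[-T,T]}|P|\le e^{d/T}\sup_{[-T,T]}|P|.$$

Combining these two bounds with the definition of $G$ proves the lemma. ∎

### A.2 Upper bounds

**Proof of Theorem 1.** Write $q=(w^\top x)x$, $\Delta=\hat\beta-\beta^*$ and $\omega_t(y)=|y|^{\zeta(t)-1}$. Define

$$\phi(t)=\mathbb E\,\omega_t(\varepsilon),\qquad\Psi(t)=\mathbb E[\omega_t(\varepsilon)q].$$

*Step 1: the estimated moments.* For $|t|\le T$, the function $y\mapsto\omega_t(\max(|y|,1))$ is $2T$-Lipschitz. It differs from $\omega_t$ by a function of $L^1$ norm at most $5$. Using the Lipschitz property of $f_x$ for that difference, we obtain

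$$\big|\mathbb E[\omega_t(\hat\varepsilon)-\omega_t(\varepsilon)\mid x]\big|\le(2T+5A^3)|x^\top\Delta|.$$

For unit $u$ we have $\mathbb E|u^\top x||w^\top x||x^\top\Delta|\le C\bar r$. The biases of the two moments are therefore at most $CT\bar r$ in Euclidean norm.

Since $\mathbb E[|\hat\varepsilon|^{-1/2}\mid x]\le C$, every real coordinate being averaged has bounded variance. By Chebyshev's inequality, each block mean is within $C\sqrt{\log p/N}$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median is within this distance with probability at least $1-p^{-6}$. There are at most $p^3$ medians. So, with probability at least $1-p^{-3}$,

$$|\hat\phi(t)-\phi(t)|+\|\hat\Psi(t)-\Psi(t)\|_{(s)}\le CT\bar r\qquad(t\in\mathcal T). \tag{4}$$

*Step 2: a feasible pair.* Let $c_\sigma=\mathbb E\sigma^{-1}$ and

$$a_k^*=c_\sigma^{-1}\mathbb E[\sigma^{-1}(\log\sigma)^k],\qquad g_k^*=c_\sigma^{-1}\mathbb E[\sigma^{-1}(\log\sigma)^kq].$$

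These coefficients satisfy the constraints of (2), and $g_0^*=Hw$. Let $a^*(t)$ and $g^*(t)$ be the corresponding polynomials.

For $|t|\le T$ we have $|\zeta(t)|\le2T$, and $\sum_{k>m}(2bT)^k/k!=n^{-2+o(1)}$. Expanding $\sigma^{\zeta}$ in powers of $\zeta$ and using independence gives

$$|\phi-c_\sigma\phi_\xi a^*|+\|\Psi-c_\sigma\phi_\xi g^*\|_2\le1/n\qquad\text{on }[-T,T]. \tag{5}$$

*Step 3: the cross-relation.* Put $B=e^{2bT}$, which is at most a power of $\log n$. Every feasible pair $(a,g)$, and its derivative in $t$, is bounded by $CB$ on $[-T,T]$. By (4) and (5), every feasible pair satisfies

$$\big\|\hat\phi g-\hat\Psi a-c_\sigma\phi_\xi\,(a^*g-g^*a)\big\|_{(s)}\le CBT\bar r\qquad\text{on }\mathcal T.$$

Taking $(a,g)=(a^*,g^*)$ shows that the value of (2) is at most $CBT\bar r$. For a solution $(\hat a,\hat g)$, the vector polynomial $P=a^*\hat g-g^*\hat a$ therefore satisfies $\|\phi_\xi P\|_{(s)}\le CBT\bar r$ on $\mathcal T$.

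Because $\mathbb E\big[|\xi|^{-1/4}(1+|\log|\xi||)\big]\le C$, the map $\phi_\xi P$ is $CB^2$-Lipschitz. Hence $\|\phi_\xi P\|_{(s)}\le CB^2T\bar r$ on all of $[-T,T]$.

*Step 4: extrapolation.* The degree of $P$ is at most $2m$. Since $\zeta(3i/4)=0$ and $\hat a_0=a_0^*=1$, we have $P(3i/4)=\hat g_0-Hw$. Applying Lemma 2 to $u^\top P$ for every real $s$-sparse unit vector $u$ gives

$$\|\hat g_0-Hw\|_{(s)}\le CB^2T\bar r\exp\{6m/T+CTe^{2\pi T}\}.$$

Both $m/T$ and $Te^{2\pi T}$ are $O(\log\mathcal E_n)$, the latter because $2\pi/10<1$. ∎

**Proof of Theorem 2.** Condition on the event of Lemma 1. Put $\rho=r\mathcal E_n^{C_1}=\gamma\sqrt s$ and $R_k=\alpha-Hw_k$. Let $d_k$ be the Euclidean distance from $R_k$ to the cube $[-2k\gamma,2k\gamma]^p$, so that $d_0=1$.

Suppose $\|w_k\|_2\le2A^3$. The next batch is independent of $w_k$. By Theorem 1, outside an event of conditional probability $p^{-3}$,

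$$\hat R_k:=\alpha-\mathsf H(w_k)=R_k+z'+z'',\qquad\|z'\|_2\le\rho,\quad\|z''\|_\infty\le\gamma.$$

Here $z'$ consists of the $s$ largest entries of the error.

Let $v_k=\mathrm{soft}(\hat R_k,(2k+1)\gamma)$. Its norm is the distance from $\hat R_k$ to the cube of radius $(2k+1)\gamma$, so $\|v_k\|_2\le d_k+\rho$. Moreover,

$$R_{k+1}=(v_k-A^{-3}Hv_k)-z'+(\hat R_k-v_k-z'').$$

The last bracket has supremum norm at most $(2k+2)\gamma$. It follows that

$$d_{k+1}\le(1-A^{-6})d_k+2\rho.$$

As long as these steps succeed, $d_k\le(1-A^{-6})^k+2A^6\rho$, and

$$\|w_{k+1}\|_2\le A^{-3}\sum_{l\le k}(d_l+\rho)\le A^3+CK\rho\le2A^3.$$

The induction therefore reaches $k=K$ with probability at least $1-Kp^{-3}$, and then $d_K\le1/n+2A^6\rho$. The theorem follows from $|u^\top R_K|\le d_K\|u\|_2+2K\gamma\|u\|_1$. ∎

**Proof of Theorem 3.** Condition on the first $K+1$ batches and on the events of Lemma 1 and Theorem 2. Then $\Delta=\hat\beta-\beta^*$ is $2s$-sparse and $\|\Delta\|_2\le\bar r$.

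The Lipschitz condition and Bernstein's inequality give, with probability at least $1-C/n$,

$$|\hat\kappa-\kappa|\le C(\bar r+n^{-1/3}\log^2n).$$

For $i\in I$, put $D_i=\hat w^\top x_i\{\psi(\hat\varepsilon_i)-\psi(\varepsilon_i)\}$. Conditioning on $x_i$ shows that

$$\mathbb ED_i=-\kappa\,\hat w^\top H\Delta+O(\bar r^2),\qquad\mathbb E|D_i|^k\le C\,\mathbb E|\hat w^\top x|^k|x^\top\Delta|\le C^kk!\,\bar r\quad(k\ge2).$$

By Bernstein's inequality, with probability at least $1-C/n$, the average of the $D_i$ is within $C\sqrt{\bar r\log n/n}$ of its mean. Since $\psi(\varepsilon_i)=\psi(\xi_i)$, the remainder in the theorem equals

$$\Big(1-\frac\kappa{\hat\kappa}\Big)\alpha^\top\Delta+\frac\kappa{\hat\kappa}(\alpha-H\hat w)^\top\Delta+O\Big(\bar r^2+\sqrt{\bar r\log n/n}\Big).$$

By Theorem 2, this is at most $(r^2+rn^{-1/3}+\sqrt{r/n})\,\mathcal E_n^C$ in modulus. By the weighted arithmetic–geometric mean inequality, both $rn^{-1/3}$ and $\sqrt{r/n}$ are at most $r^2+n^{-2/3}$. ∎

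**Proof of Theorem 4.** Taking $u=\alpha$ in Theorem 2 gives $\alpha^\top H\hat w\ge1/2$, so $c\le\|\hat w\|_2\le C$. Put $v_i=\hat w^\top x_i$. By Chebyshev's inequality, with probability at least $1-C/n$,

$$cn\le\sum_{i\in I}v_i^2\le Cn,\qquad\sum_{i\in I}|v_i|^3\le Cn.$$

This gives the bounds on $\hat V$. By Theorem 3, outside an event of probability $C/n$, the studentized statistic is within $C\sqrt n\,(r^2+n^{-2/3})\mathcal E_n^C$ of

$$\frac{\sum_{i\in I}v_i\psi(\xi_i)}{\{\tau(1-\tau)\sum_{i\in I}v_i^2\}^{1/2}}.$$

Given the small batches and all covariates, the $\psi(\xi_i)$ are independent centered Bernoulli variables. By the Berry–Esseen theorem, the conditional distribution function of this ratio is within $C/\sqrt n$ of $\Phi$. Since $\Phi$ is Lipschitz, the result follows. ∎

### A.3 Lower bounds

Both lower bounds use the following construction. Let $f$ be a density with $\int_{-\infty}^0f=\tau$, for which $\mathrm{Lip}(f)$ and $1/f(0)$ are bounded independently of $n$. Let $\mu_+$ and $\mu_-$ be probability laws on $[1/3,3]$. Write $f_\pm$ for the density of $\varsigma\xi$, where $\varsigma\sim\mu_\pm$ and $\xi\sim f$ are independent.

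Let $Z=(Z_0,\dots,Z_{p-3})$ be standard normal. For $S\subset\{1,\dots,p-3\}$ of size $s$, put $u_S=s^{-1/2}\sum_{j\in S}Z_j$. Set $\eta=r/\log n$. We define two kinds of laws for $(Z,\tilde y)$.

- Under $Q_S$, draw $\varsigma\sim\mu_{\operatorname{sgn}u_S}$ and set $\tilde y=\eta u_S+\varsigma\xi$. The marginal density $\bar f$ of $\tilde y$ does not depend on $S$.
- Under $Q_0$, $\tilde y$ has density $\bar f$ and is independent of $Z$.

Let $\theta_0$ be the $\tau$-quantile of $\bar f$.

**Lemma 3.** *Let $2\le s\le\sqrt p$.*

*(i) $c\eta|f_+(0)-f_-(0)|-C\eta^2\le|\theta_0|\le C\eta$.*

*(ii) If $\chi^2(Q_S,Q_0)\le C\eta^2$, then the total variation distance between $Q_0^{\otimes n}$ and the average of $Q_S^{\otimes n}$ over $S$ tends to zero. The same is true if $\tilde y$ is replaced by a fixed function of $\tilde y$ in both the hypothesis and the conclusion.*

**Proof.** Both $f_+$ and $f_-$ give mass $\tau$ to the negative half-line. Expanding their distribution functions at zero gives

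$$\int_{-\infty}^0\bar f-\tau=-\frac\eta{\sqrt{2\pi}}\{f_+(0)-f_-(0)\}+O(\eta^2).$$

The density $\bar f$ is Lipschitz and bounded, with $\bar f(0)\ge c$. This proves (i).

For (ii), put $\iota=\chi^2(Q_S,Q_0)$ and $\ell_S=dQ_S/dQ_0$. Given $\tilde y$, the variable $\ell_S-1$ is a centered function of $u_S$, and the function is the same for all $S$. The correlation of $u_S$ and $u_{S'}$ is $|S\cap S'|/s$. A Hermite expansion therefore gives

$$\mathbb E_0\,\ell_S\ell_{S'}\le1+\iota|S\cap S'|/s.$$

Put $p'=p-3$. For independent uniform $S$ and $S'$, the overlap is dominated in convex order by a $\mathrm{Bin}(s,s/p')$ variable (Hoeffding, 1963, Theorem 4). So the $\chi^2$ divergence of the $n$-sample mixture is at most

$$\exp\{(s^2/p')(e^{n\iota/s}-1)\}-1.$$

Considering $p\le n^4$ and $p>n^4$ separately shows that $\log(1+p'/s^2)\ge c\log p/\log n$. Thus $n\iota/s\le\epsilon_n\log(1+p'/s^2)$ with $\epsilon_n=C/\log n$. Since $(1+t)^{\epsilon_n}-1\le\epsilon_nt$, the divergence is at most $e^{\epsilon_n}-1\to0$. The argument is unchanged for a function of $\tilde y$. ∎

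*Embedding in the regression model.* Draw an independent $D\sim\mathrm{Bernoulli}(1/2)$ and set

$$x=(1,\ D,\ (1+D)Z),\qquad y=(1+D)\tilde y.$$

Under $Q_S$, model (1) holds with an $s$-sparse $\beta^*$, $\beta_2^*=0$ and $\sigma=(1+D)\varsigma$. Under $Q_0$, it holds with $\beta^*=(\theta_0,\theta_0,0,\dots,0)$, $\sigma=1+D$ and standardized error $\tilde y-\theta_0$. All these laws belong to $\mathcal P(s)$ when $A$ is large enough.

The scale can also be made a function of $x$. Divide the range of $Z_0$ into $n^3$ equally likely cells. Attach to each cell independent draws from $\mu_+$ and $\mu_-$, and let $\varsigma$ be the draw selected by the cell and by $\operatorname{sgn}u_S$. Averaging over these draws reproduces $Q_S^{\otimes n}$ unless two observations share a cell, an event of probability at most $1/n$.

Hence, whenever Lemma 3(ii) applies, a law with $\beta_2^*=\theta_0$ is asymptotically indistinguishable from a mixture of laws with $\beta_2^*=0$.

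**Proof of Theorem 5.** Part (a) follows from Theorem 4, including its bound $\hat V\le C$.

For (b), we choose an error law for which a mixture of bounded scales imitates a small component of much smaller scale.

*Step 1: a very smooth density on the logarithmic scale.* Define

$$G_0(v)=\int_{\mathbb R}e^{itv-\cosh(t/2)}\,dt,\qquad G=G_0^2\Big/\int G_0^2.$$

The function $G_0$ is real and even, so $G$ is an even probability density. Shift the contour to $\operatorname{Im}t=2\operatorname{sgn}v$. Since $\cos1>1/2$,

$$|G_0^{(j)}(v)|\le e^{-2|v|}\int(|t|+2)^je^{-\cosh(t/2)/2}\,dt.$$

Let $k=\lfloor\log n/(10\log\log n)\rfloor$ and $j\le k+1$. For $|t|>C\log k$ we have $(|t|+2)^j\le e^{\cosh(t/2)/4}$. So the integral is at most $C(C\log k)^j$. Leibniz's rule gives

$$|G^{(j)}(v)|\le C(C\log k)^je^{-4|v|}\qquad(0\le j\le k+1).$$

Take $L=c_0k/\log k$ with $c_0$ small, so that $L\asymp\log\mathcal E_n$. By Taylor's formula,

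$$\sum_{j=1}^k\frac{L^j}{j!}G^{(j)}(v)=G(v+L)-G(v)-R(v),\qquad|R(v)|\le C2^{-k}e^{4L}e^{-4|v|}\le e^{-4|v|}. \tag{6}$$

*Step 2: the error law.* Let $f_C$ be a shifted standard Cauchy density with $\tau$-quantile zero. For a function $F$, define

$$(\mathcal SF)(t)=\int e^{-v}f_C(e^{-v}t)F(v)\,dv,\qquad\|F\|_*^2=\int F(t)^2(1+t^2)\,dt.$$

Direct evaluation and Minkowski's inequality give

$$(\mathcal SF)(0)=f_C(0)\int e^{-v}F,\qquad\|\mathcal SF\|_*\le C\int e^{|v|/2}|F|,\qquad\|(\mathcal SF)'\|_*\le C\int e^{3|v|/2}|F|. \tag{7}$$

We take $f=\mathcal SG$. This is a fixed density with $\tau$-quantile zero and $f(0)>0$. It is Lipschitz because $\int e^{-2v}G<\infty$.

*Step 3: the two scale laws.* Let $\Pi$ be the law of a sum of $k$ independent uniform variables on $[-1/k,1/k]$. For $1\le j\le k$, the distributional derivative $\Pi^{(j)}$ is a signed measure on $[-1,1]$, with mass zero and total variation at most $k^j$. Put

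$$\nu=\eta e^{-L/2}\sum_{j=1}^k\frac{L^j}{j!}\Pi^{(j)}.$$

Then $\nu$ has mass zero, and $\|\nu\|\le\eta k^ke^{L/2}\le n^{-1/8+1/10+o(1)}\le1$. Let $\nu^\pm$ be its positive and negative parts. Define $\mu_\pm$ by giving $\log\varsigma$ the law $\nu^\pm$ plus an atom of mass $1-\|\nu\|/2$ at zero. By (6),

$$f_+-f_-=\mathcal S(\nu*G)=\eta e^{-L/2}\,\mathcal S\big(\Pi*\{G(\cdot+L)-G-R\}\big).$$

By symmetry, $\int e^{-v}G\ge1$ and $\int e^{-v}d\Pi\ge1$. So (7) gives

$$\|f_+-f_-\|_*\le C\eta,\qquad f_+(0)-f_-(0)\ge f_C(0)\,\eta e^{-L/2}(e^L-2)\ge c\eta e^{L/2}. \tag{8}$$

*Step 4: the divergence.* Each of $f_\pm$ is a Cauchy scale mixture that gives mass at least $1/2$ to a fixed compact range of scales. Hence $\bar f(t)\ge c/(1+t^2)$. By (7), $\|f_\pm'\|_*\le C$, and therefore $\|f_\pm(\cdot-a)-f_\pm\|_*\le C|a|(1+|a|)$.

With $u\sim N(0,1)$, these bounds and (8) yield

$$\chi^2(Q_S,Q_0)=\int\frac{\operatorname{Var}_u\{f_{\operatorname{sgn}u}(t-\eta u)\}}{\bar f(t)}\,dt\le C\,\mathbb E\|f_{\operatorname{sgn}u}(\cdot-\eta u)-f_-\|_*^2\le C\eta^2.$$

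Thus Lemma 3(ii) applies. Lemma 3(i) and (8) give $|\theta_0|\ge c\eta^2e^{L/2}-C\eta^2\ge r^2\mathcal E_n^c$. This proves (b).

For (c), an estimator with error below $|\theta_0|/2$, with probability $3/4$ uniformly, would give a test of level $1/4$ and power $3/4$. This contradicts (b). The term $n^{-1/2}$ follows by comparing $\beta_2^*=0$ with $\beta_2^*=c/\sqrt n$, under the same design and Gaussian errors. The upper bound follows from Theorem 3 and Chebyshev's inequality, since $n^{-2/3}\mathcal E_n^C\le n^{-1/2}$. ∎

**Proof of Theorem 6.** The construction uses the fact that rescaling changes a power function only by a constant factor. Put

$$h=\eta^{2/3},\qquad\epsilon=\delta/10,\qquad W_j=(1-j\epsilon)[-\tau,1-\tau].$$

*Step 1: the error and scale laws.* Let $f^0$ be the trapezoidal density that equals one on $W_1$ and vanishes outside $W_{-1}$. Its $\tau$-quantile is zero. Let $\Lambda$ be the triangular density on $[-1,1]$, and set

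$$f(t)=f^0(t)\min\{1,(h/|t|)^h\}+m_-\Lambda(t+3)+m_+\Lambda(t-3).$$

The weights $m_\pm\ge0$ restore the masses $\tau$ and $1-\tau$ on the two half-lines. The minimum is a $1$-Lipschitz function of $t$ and is at least $h^h=1-o(1)$ on $[-1,1]$. Thus $f(0)=1$ and $\mathrm{Lip}(f)\le C$.

Let $\varsigma=1$ under $\mu_-$. Under $\mu_+$, let $\varsigma^{-1}=(1\pm\epsilon)^{1/(1-h)}$ with probability $1/2$ each. Then $\varsigma^{-1}\in[1-2\epsilon,1+2\epsilon]$ and $\mathbb E\varsigma^{-(1-h)}=1$. For $t\in W_3$ with $|t|\ge2h$, we have $t/\varsigma\in W_1$ and

$$f_+(t)=(h/|t|)^h\,\mathbb E\varsigma^{-(1-h)}=f_-(t).$$

By the Lipschitz property, $|f_+-f_-|\le Ch$ on $[-2h,2h]$. Taylor's formula for $v\mapsto v^{1/(1-h)}$ gives

$$f_+(0)-f_-(0)=\mathbb E_{\mu_+}\varsigma^{-1}-1\ge h\epsilon^2/4.$$

Lemma 3(i) now yields $|\theta_0|\ge c\eta h-C\eta^2\ge c\eta^{5/3}$, which is the stated effect size.

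*Step 2: clipped responses are indistinguishable.* Clip $\tilde y$ to the interval $W_4$. For $t\in W_4$,

$$|f_{\operatorname{sgn}u}(t-\eta u)-f(t)|\le C\eta|u|+Ch\,\mathbb I\{|t|\le2h\}.$$

The conditional masses at the two endpoints differ from those under $f$ by at most $C(\eta|u|+h^2)$. Under $Q_0$, the density on $W_4$ and both endpoint masses are at least $c$. The $\chi^2$ divergence for one clipped observation is therefore at most $C(\eta^2+h^3)=2C\eta^2$, and Lemma 3(ii) applies to the clipped data.

*Step 3: replacing the tails.* Consider the following random map. Keep $\tilde y$ with a probability that is one on $W_5$, zero outside $W_4$, and linear in between. Otherwise, replace it by a draw from $\Lambda(\cdot-3\operatorname{sgn}\tilde y)$.

This map depends on $\tilde y$ only through its clipped value. It leaves each conditional distribution function unchanged on $W_5$, and it produces conditional densities with a bounded Lipschitz constant.

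Apply the map under $Q_0$. Under $Q_S$, apply it only when $|\eta u_S|\le\epsilon\min(\tau,1-\tau)$. This exception affects the sample with probability at most $2n\exp(-c/\eta^2)\to0$. By Step 2, the two resulting experiments are asymptotically indistinguishable.

It remains to check the central quantiles. Each side of the complement of $W_8$ has $f$-mass at most $8\epsilon+o(1)<\delta$. If $|\eta u_S|\le\epsilon\min(\tau,1-\tau)$, then $\tilde y$ can lie to the left of $W_5$ only if $\xi$ lies to the left of $W_8$, and likewise on the right. So, for every value of $\varsigma$, the conditional quantiles at levels in $[\delta,1-\delta]$ lie in $W_5$ and are unchanged. The same holds under $Q_0$, by averaging over $u_S$.

After the embedding described above, all these laws belong to $\mathcal P_\delta(s)$ when $A\ge A_0(\tau,\delta)$. This proves the theorem. ∎
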